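\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\ZZ}{\mathbf{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newcommand{\from}{\mathbin{\|}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A convolution theorem for e-values\\ and Pitman's efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk and Wang defined a Pitman-type efficiency for e-tests,
  found that it matches the classical one for three tests of symmetry,
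  and asked for a treatment based on the whole distribution of an e-value.
  We give one for the best tests of an arbitrary null hypothesis about IID observations,
  against a regular one-parameter model,
  with validity required at every sample size.
  If the efficiency $\eta$ of the best e-test exists,
  then, in every subsequential limit,
  the logarithm of the optimal e-value is $\eta$ times the parametric log likelihood ratio
  plus independent infinitely divisible noise,
  and its variance is at most twice its mean.
  Pitman's efficiency exists if and only if $\eta$ exists and this variance bound is attained,
  and then it equals $\eta$.
  In particular, valid tests attain the semiparametric efficiency bound
  if and only if e-values attain it.
  We also characterize the laws to which the noise can converge.
\end{abstract}

\section{Introduction}

Pitman's efficiency describes the cost of a nonparametric test by a single number,
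which depends on neither the significance level nor the power.
Semiparametric theory bounds this number for a general null hypothesis
\cite[Chap.~25]{vdV},
but it does not say whether the bound can be attained
by a test that is valid under the whole null hypothesis at every sample size.
Sometimes it cannot \cite{BS,Romano}.
Positive results have been obtained for particular hypotheses,
such as those admitting rank tests and some hypotheses about a mean
(see, e.g., \cite{RW,ZD,RM}).

Vovk and Wang \cite{VW} defined a similar efficiency for e-values,
replacing power by e-power, the expected logarithm of an e-value.
For e-versions of Fisher's, the sign, and Wilcoxon's tests
they obtained the classical values $1$, $2/\pi$, and $3/\pi$.
They also warned that an expectation is a crude summary.
They proposed the standard deviation as the next thing to study \cite[Remark~3.1]{VW},
and a comparison of the full distributions of the nonparametric and parametric e-values
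as the eventual goal \cite[Sect.~9]{VW}.

In this paper we show that these questions are tied to the classical one.
We allow any null hypothesis about the common distribution of IID observations;
it need not be convex, dominated, or invariant under a group.
The alternatives come from a regular one-parameter model.
Our main result is that, for the best valid tests and e-tests,
the following three properties are equivalent:
\begin{itemize}
\item
  Pitman's efficiency exists;
\item
  the efficiency in the sense of \cite{VW} (the \emph{e-efficiency}) exists,
  and at one value $\beta$ of the e-power
  the logarithm of the optimal e-value has asymptotic variance $2\beta$;
\item
  the e-efficiency exists,
  and the optimal e-value has the same limiting distribution
  as a parametric likelihood ratio of equal e-power.
\end{itemize}
When they hold, the two efficiencies are equal.
So the standard deviation already decides whether the full distributions match,
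and whether the best classical test has an efficiency at all.

The closest general results that we know of concern a fixed alternative.
Optimal e-variables were identified by Gr\"unwald et al.\ \cite{GHK}
and shown to exist without any conditions by Larsson et al.\ \cite{LRR},
whose theorem is our starting point.
Ram and Ramdas \cite{RR} found the optimal growth rate for general IID null hypotheses.
Forr\'e \cite{Forre} showed that the e-power of an arbitrary e-variable
gives no bound on the type II error.
These results do not describe the distribution of optimal e-values under local alternatives.

Sections~\ref{sec:optimal} and~\ref{sec:efficiency} contain definitions and simple lemmas.
In Sect.~\ref{sec:convolution} we prove a convolution theorem for optimal e-values,
assuming that the e-efficiency exists,
and in Sect.~\ref{sec:agreement} we deduce the main result.
In Sect.~\ref{sec:bound} we obtain a criterion for attaining the semiparametric bound;
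for dominated convex hypotheses it involves only one observation.
Section~\ref{sec:laws} characterizes the limit laws in the convergent case
and shows that the e-efficiency can exist when Pitman's does not.
In Sect.~\ref{sec:varying} we find the general form of the e-efficiency
when it exists for all regular models,
and Sect.~\ref{sec:conclusion} lists some open questions.

\section{Optimal e-variables}
\label{sec:optimal}

Our \emph{null hypothesis} is a set $\PPP$ of probability measures
on a measurable space $\ZZ$, and the observations $Z_1,Z_2,\dots$ are IID.
An \emph{e-variable} for $n$ observations is a measurable $E:\ZZ^n\to[0,\infty]$
such that $\int E\d P^n\le1$ for all $P\in\PPP$.
Its \emph{e-power} under a probability measure $Q$ on $\ZZ^n$ is $\int\log E\d Q$.
A product of e-variables computed from disjoint blocks of observations is an e-variable.

A \emph{test} is a measurable $\varphi:\ZZ^n\to[0,1]$.
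Its \emph{size} is $\sup_{P\in\PPP}\int\varphi\d P^n$,
and its \emph{power} is $\int\varphi\d Q$.

\begin{lemma}[{\cite[Proposition~2.4 and Theorem~2.6]{LRR}}]\label{lem:numeraire}
  Let $Q\ll P^n$ for some $P\in\PPP$.
  There is an e-variable $E^*$, positive and finite $Q$-almost surely, such that
  \begin{equation}\label{eq:numeraire}
    \int\frac{E}{E^*}\d Q\le1
    \quad\text{for every e-variable $E$}.
  \end{equation}
  It is $Q$-almost surely unique and has the largest e-power.
\end{lemma}

We call $E^*$ the \emph{optimal e-variable} (it is the ``numeraire'' of \cite{LRR}).
It also bounds the power of tests.
If $\varphi$ has size at most $\alpha$, then $\varphi/\alpha$ is an e-variable.
Since $\varphi\le e^c\varphi/E^*+(1-e^c/E^*)^+$,
\eqref{eq:numeraire} gives
\begin{equation}\label{eq:NP}
  \int\varphi\d Q
  \le
  \alpha e^c+\int(1-e^c/E^*)^+\d Q,
  \qquad c\in\R.
\end{equation}
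This is a form of the weak duality behind the generalized Neyman--Pearson lemma \cite{CK}.

We write $\Rightarrow$ for convergence in distribution.
Limits are always finite,
but the converging variables may be infinite on events of vanishing probability.
Set $\psi(x):=e^x-1-x$.

\begin{lemma}\label{lem:compare}
  Suppose $\E e^{X_\nu-Y_\nu}\le1$ for all $\nu$
  and $(X_\nu,Y_\nu)\Rightarrow(X,Y)$ with $X$ and $Y$ integrable.
  Then $\E\psi(X-Y)\le\E Y-\E X$.
  In particular, $\E X\le\E Y$, with equality only if $X=Y$ almost surely.
\end{lemma}

\begin{proof}
  Fatou's lemma gives $\E e^{X-Y}\le1$, and $\psi(x)>0$ for $x\ne0$.
\end{proof}

\section{Two notions of efficiency}
\label{sec:efficiency}

Fix $Q_0\in\PPP$, and let $H$ be the Hilbert space of mean-zero functions in $L^2(Q_0)$.
A family $(Q_\theta\mid0\le\theta<\theta_0)$ of probability measures on $\ZZ$
is a \emph{path} with \emph{score} $s\in H$ if
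\[
  \int
  \left(
    \frac{\dd Q_\theta^{1/2}-\dd Q_0^{1/2}}{\theta}-\frac s2\d Q_0^{1/2}
  \right)^2
  \to0
  \quad\text{as $\theta\downarrow0$}.
\]
The path is \emph{regular} if, in addition,
$\KL(Q_\theta\from Q_0)=\theta^2\|s\|^2/2+o(\theta^2)$.
Borrowing a term from \cite{VW},
we call a regular path with $\|s\|=1$ an \emph{assay model}.
(Any nonzero score can be normalized by rescaling $\theta$.)
The basic example is $Q_\theta=N(\theta,1)$.

Fix an assay model.
We consider only $\theta$ so small that $\KL(Q_\theta\from Q_0)<\infty$,
and write $\E_\theta$ for expectation under $Q_\theta^n$.
Let $W_{n,\theta}$ be the logarithm of the optimal e-variable for $Q_\theta^n$,
with $W_{n,0}=0$, and set
\[
  G_n(\theta):=\E_\theta W_{n,\theta},
  \qquad
  \Lambda_{n,\theta}:=\log\frac{\dd Q_\theta^n}{\dd Q_0^n},
  \qquad
  \Delta_n(x):=\frac1{\sqrt n}\sum_{i=1}^n x(Z_i)
\]
for $x\in H$.
By Jensen's inequality, $0\le G_n(\theta)\le n\KL(Q_\theta\from P)$ for every $P\in\PPP$.

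A \emph{local sequence with parameter} $h>0$ is a sequence $(n_\nu,\theta_\nu)$
such that $n_\nu\to\infty$ and $\sqrt{n_\nu}\,\theta_\nu\to h$;
we omit the index $\nu$.
Along a local sequence,
\begin{equation}\label{eq:LAN}
  \Lambda_{n,\theta}=h\Delta_n(s)-h^2/2+o_P(1),
\end{equation}
and $Q_\theta^n$ and $Q_0^n$ are mutually contiguous \cite[Chaps.~6 and~7]{vdV}.
Therefore, tightness and convergence to zero in probability
mean the same under either of them.
The same facts hold for any path,
with $h^2\|s\|^2/2$ in place of $h^2/2$.
By a \emph{limit law} of $W_{n,\theta}$ we mean a weak limit
of its distribution under $Q_\theta^n$ along a subsequence.

\begin{lemma}\label{lem:UI}
  Along a local sequence, $W_{n,\theta}$ is uniformly integrable under $Q_\theta^n$.
  If $\chi^2(Q_\theta\from Q_0)=O(\theta^2)$, so is $W_{n,\theta}^2$.
\end{lemma}

\begin{proof}
  Omitting the indices, we have $|W|\le W^-+(W-\Lambda)^++\Lambda^+$.
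  The first two terms have bounded exponential moments,
  because $\E_\theta e^{-W}\le1$ by \eqref{eq:numeraire}
  and $\E_\theta e^{W-\Lambda}\le\E_0e^W\le1$.
  So does $\Lambda^-$, because $\E_\theta e^{-\Lambda}\le1$.
  Now $\Lambda\Rightarrow N(h^2/2,h^2)$ and, by regularity, $\E_\theta\Lambda\to h^2/2$.
  Hence $\E_\theta\Lambda^+$ tends to the mean of the limit of $\Lambda^+$,
  and so $\Lambda^+$ is uniformly integrable.
  Under the extra condition,
  $\E_\theta e^\Lambda=(1+\chi^2(Q_\theta\from Q_0))^n$ is bounded as well.
\end{proof}

Let $\Pi_n(\alpha,\theta)$ be the supremum of the power under $Q_\theta^n$
over all tests of size at most $\alpha$.
Define
\[
  n_{\mathrm e}(\beta,\theta):=\min\{n\mid G_n(\theta)\ge\beta\},
  \qquad
  n_{\mathrm p}(\alpha,\gamma,\theta):=\min\{n\mid\Pi_n(\alpha,\theta)\ge\gamma\},
\]
with $\min\varnothing=\infty$.
Let $\Phi$ be the standard Gaussian distribution function and $z_\alpha:=\Phi^{-1}(\alpha)$.
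For the parametric null hypothesis $\{Q_0\}$ these sample sizes are asymptotic to
$2\beta\theta^{-2}$ and $(z_\gamma-z_\alpha)^2\theta^{-2}$, respectively.
Accordingly, the \emph{e-efficiency} of $\PPP$ is $\eta\in[0,1]$ if
\[
  \lim_{\theta\downarrow0}\frac{2\beta\theta^{-2}}{n_{\mathrm e}(\beta,\theta)}=\eta
  \quad\text{for all $\beta>0$},
\]
and the \emph{Pitman efficiency} of $\PPP$ is $\eta$ if
\begin{equation}\label{eq:ratio}
  \lim_{\theta\downarrow0}
  \frac{(z_\gamma-z_\alpha)^2\theta^{-2}}{n_{\mathrm p}(\alpha,\gamma,\theta)}=\eta
  \quad\text{for all $0<\alpha<\gamma<1$}.
\end{equation}
The first is the one-sided definition of \cite[Sect.~5]{VW},
applied to the family of all e-variables for $\PPP$.
Since $G_n\ge0$ and $\Pi_n\ge\alpha$ are nondecreasing in $n$,
the two definitions say, respectively, that along every local sequence
\begin{align}
  G_n(\theta)&\to\eta h^2/2,\label{eq:e-eff}\\
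  \Pi_n(\alpha,\theta)&\to\Phi(z_\alpha+\sqrt\eta\,h)
  \quad\text{for all $\alpha\in(0,1)$}.\label{eq:p-eff}
\end{align}

\section{A convolution theorem}
\label{sec:convolution}

Condition \eqref{eq:e-eff} says that the optimal e-power
is asymptotically linear in $n$ and quadratic in $\theta$.
We start from the consequences of linearity.

\begin{lemma}\label{lem:blocks}
  Suppose the e-efficiency exists.
  Fix $k$ and a local sequence, set $m:=\lfloor n/k\rfloor$,
  and let $W^{(j)}$ be $W_{m,\theta}$ computed from the $j$th block of $m$ observations.
  Then $W_{n,\theta}-\sum_{j=1}^kW^{(j)}\to0$ in probability.
\end{lemma}

\begin{proof}
  The sequence $(m,\theta)$ is local with parameter $h/\sqrt k$.
  By Lemma~\ref{lem:UI} and \eqref{eq:e-eff},
  the pair $(\sum_jW^{(j)},W_{n,\theta})$ is tight under $Q_\theta^n$,
  and both components of any of its limits have mean $\eta h^2/2$.
  Since $\exp(\sum_jW^{(j)})$ is an e-variable,
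  \eqref{eq:numeraire} and Lemma~\ref{lem:compare} show that the components coincide.
\end{proof}

\begin{lemma}\label{lem:split}
  Suppose the e-efficiency exists.
  Let $(n,\theta^1),\dots,(n,\theta^r)$ be local sequences with the same $n$,
  and let $x_1,\dots,x_d\in H$ be orthonormal.
  Every subsequential limit under $Q_0^n$ of the pair of vectors
  $(W_{n,\theta^i})_{i\le r}$ and $(\Delta_n(x_l))_{l\le d}$
  has the form $(C\Delta+U,\Delta)$,
  where $C$ is a constant matrix, $\Delta$ is standard Gaussian,
  and $U$ is infinitely divisible and independent of $\Delta$.
\end{lemma}

\begin{proof}
  Fix $k$.
  By Lemma~\ref{lem:blocks}, the pair is, up to $o_P(1)$,
  a sum of $k$ IID vectors computed from the blocks.
  These are tight, so they converge along a further subsequence.
  The limit is therefore a $k$-fold convolution power for every $k$,
  i.e., it is infinitely divisible.

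  Its marginal $\Delta$ is Gaussian,
  so its L\'evy measure is carried by the subspace on which the last $d$ coordinates vanish
  \cite[Theorem~8.1 and Proposition~11.10]{Sato}.
  Thus the limit is the sum of a Gaussian vector $(\Gamma,\Delta)$
  and an independent infinitely divisible vector $(J,0)$.
  It remains to regress $\Gamma$ on $\Delta$.
\end{proof}

The quadratic dependence on $\theta$ determines the regression coefficient.

\begin{theorem}\label{thm:convolution}
  Suppose the e-efficiency is $\eta$.
  Consider a local sequence with parameter $h$, and set
  \[
    \beta:=\eta h^2/2,
    \qquad
    V_{n,\theta}:=W_{n,\theta}-\eta\Lambda_{n,\theta}.
  \]
  For every subsequence there are a further subsequence
  and a probability measure $\mu$ on $\R$ with the following properties.
  \begin{enumerate}
  \item[(i)]
    Whenever $\sqrt n\,\theta'\to h'\in[0,\infty)$, we have
    $(\Delta_n(s),V_{n,\theta})\Rightarrow N(h',1)\otimes\mu$ under $Q_{\theta'}^n$.
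  \item[(ii)]
    The law $\mu$ is infinitely divisible and has mean $0$.
    Its variance is at most $2\beta(1-\eta)$, with equality only if $\mu=N(0,2\beta(1-\eta))$.
  \end{enumerate}
  Consequently, every limit law of $W_{n,\theta}$ has mean $\beta$
  and variance in $[2\beta\eta,2\beta]$,
  and it is $N(\beta,2\beta)$ if its variance is $2\beta$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:split}, we can choose the further subsequence so that
  $(W_{n,\theta},\Delta_n(s))\Rightarrow(c\Delta+U,\Delta)$ under $Q_0^n$.
  By \eqref{eq:LAN} and Le Cam's third lemma \cite[Theorem~6.6]{vdV},
  passing to $Q_{\theta'}^n$ multiplies the limiting measure by $\exp(h'\Delta-h'^2/2)$.
  This turns the law of $\Delta$ into $N(h',1)$,
  while $U$ keeps its law and stays independent of $\Delta$.

  For $\theta'=\theta$ the limit of $W_{n,\theta}$ has mean $\beta$, by Lemma~\ref{lem:UI}.
  For a general $\theta'$ its mean is, therefore, $\beta+c(h'-h)$.
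  By \eqref{eq:numeraire},
  \begin{equation}\label{eq:two}
    \E_{\theta'}\exp(W_{n,\theta}-W_{n,\theta'})\le1.
  \end{equation}
  Applying Lemma~\ref{lem:compare} along a subsequence
  on which $(W_{n,\theta},W_{n,\theta'})$ converges, we obtain
  \[
    \eta h^2/2+c(h'-h)\le\eta h'^2/2
    \quad\text{for all $h'>0$}.
  \]
  The two sides are equal at $h'=h$, so their derivatives there agree: $c=\eta h$.
  By \eqref{eq:LAN}, the limit of $V_{n,\theta}$ is $V:=U+\beta$.
  This proves (i), and $\E V=(\beta-ch)+\beta=0$.

  The limit $\Lambda$ of $\Lambda_{n,\theta}$ is $N(-h^2/2,h^2)$ under $Q_0^n$
  and $N(h^2/2,h^2)$ under $Q_\theta^n$.
  So $\E e^{\eta\Lambda}$ in the first case and $\E e^{-\eta\Lambda}$ in the second
  both equal $e^{-\beta(1-\eta)}$.
  We know that $\E_0e^{W_{n,\theta}}\le1$ and $\E_\theta e^{-W_{n,\theta}}\le1$.
  Fatou's lemma and independence now give
  \[
    \log\E e^{V}\le\beta(1-\eta),
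    \qquad
    \log\E e^{-V}\le\beta(1-\eta).
  \]
  Let $a$ be the Gaussian variance and $\rho$ the L\'evy measure of $V$.
  By the L\'evy--Khintchine formula for exponential moments
  \cite[Example~25.12 and Theorem~25.17]{Sato},
  \begin{multline*}
    \Var V
    =
    a+\int y^2\rho(\dd y)
    \le
    a+\int(e^y+e^{-y}-2)\rho(\dd y)\\
    =
    \log\E e^V+\log\E e^{-V}
    \le
    2\beta(1-\eta).
  \end{multline*}
  The first inequality is strict unless $\rho=0$.
  This proves (ii).
  The last statement follows since, under $Q_\theta^n$,
  $\eta\Lambda_{n,\theta}\Rightarrow N(\beta,2\beta\eta)$.
\end{proof}

A parametric log likelihood ratio with mean $\beta$ has asymptotic variance $2\beta$.
Thus, when the e-efficiency exists,
the logarithm of the optimal e-value is asymptotically
no more variable than its parametric counterpart.

\begin{remark}
  The theorem is named by analogy with H\'ajek's convolution theorem
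  for regular estimators \cite{Hajek}.
  Infinitely divisible limits of log likelihood ratios of product measures
  are also classical \cite[Chap.~9]{LeCam}.
  Here we assume neither equivariance nor a product form of the optimal e-variable;
  asymptotic versions of both follow from \eqref{eq:e-eff}.
\end{remark}

\section{Agreement with Pitman's efficiency}
\label{sec:agreement}

We need two lemmas.
The first passes from tests to e-values.
For $d>0$, $W_0\sim N(d^2/2,d^2)$, and $\alpha\in(0,1)$,
\begin{equation}\label{eq:Gauss}
  \alpha e^c+\E(1-e^{c-W_0})^+=\Phi(z_\alpha+d)
  \quad\text{when $c=-dz_\alpha-d^2/2$},
\end{equation}
because $\E(e^{-W_0};W_0>c)=\alpha$ and $\P(W_0>c)=\Phi(z_\alpha+d)$.

\begin{lemma}\label{lem:p-to-e}
  Let $d>0$.
  Suppose that, along a local sequence,
  $\liminf\Pi_n(\alpha,\theta)\ge\Phi(z_\alpha+d)$ for all $\alpha\in(0,1)$.
  Then every limit law of $W_{n,\theta}$ has mean at least $d^2/2$,
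  with equality only if it is $N(d^2/2,d^2)$.
\end{lemma}

\begin{proof}
  Let $W$ have the limit law, and set
  $D(c):=\E(1-e^{c-W})^+-\E(1-e^{c-W_0})^+$.
  The function $D$ is continuous, and $D\ge0$ by \eqref{eq:NP} and \eqref{eq:Gauss}.
  The identity
  \[
    \max(w,a)-a=(1-e^{a-w})^++\int_a^\infty(1-e^{c-w})^+\d c
  \]
  (familiar from integral representations of divergences \cite{LV}) gives
  \[
    \E\max(W,a)-\E\max(W_0,a)=D(a)+\int_a^\infty D(c)\d c.
  \]
  Letting $a\to-\infty$, we obtain $\E W-d^2/2\ge\int_\R D\ge0$.
  Equality forces $D=0$.
  Then $\E\max(W,a)=\E\max(W_0,a)$ for all $a$, and so the two laws coincide.
\end{proof}

The second lemma passes from e-values to tests.
Markov's inequality is too crude for this purpose,
but its slack disappears if we multiply many e-values
and check that they look typical.

\begin{lemma}\label{lem:e-to-p}
  Let $\alpha\in(0,1)$, $\lambda\ge\Phi'(z_\alpha)/\alpha$, and
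  \[
    A_k:=\Bigl\{x\in\R^k\Bigm|
      \max_j|x_j|\le k^{-1/3},\ \Bigl|\sum_jx_j^2-\lambda^2\Bigr|\le k^{-1/3}\Bigr\}.
  \]
  Then
  \begin{equation}\label{eq:region}
    \limsup_{k\to\infty}\,\sup\,
    \P\Bigl((X_1,\dots,X_k)\in A_k,\ \sum_jX_j\ge-\lambda z_\alpha-\lambda^2/2\Bigr)
    \le\alpha,
  \end{equation}
  where the supremum is over all IID $[-\infty,\infty]$-valued $X_j$ with $\E e^{X_j}\le1$.
\end{lemma}

\begin{proof}
  Take a sequence of values of $k$ and of laws along which
  the probability in \eqref{eq:region} has a positive limit $p$.
  We must show that $p\le\alpha$.
  Set $\epsilon:=k^{-1/3}$ and write $\P(|X_1|\le\epsilon)=e^{-t_k/k}$.
  Let $\tilde\E$ denote expectation conditional on $\max_j|X_j|\le\epsilon$,
  an event of probability $e^{-t_k}$;
  the $X_j$ remain IID after this conditioning.
  Set $m_k:=k\tilde\E X_1$ and $v_k:=k\tilde\E X_1^2$.
  Passing to a subsequence, we may assume that $(t_k,m_k,v_k)\to(t,m,v)$,
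  with infinite values allowed.
  Since $p>0$, we have $t<\infty$.

  Conditionally, $\sum_jX_j^2$ has mean $v_k$ and variance at most $\epsilon^2v_k$.
  If $v\ne\lambda^2$, Chebyshev's inequality eventually bounds the probability of $A_k$
  by $\epsilon^2v_k/(|v_k-\lambda^2|-\epsilon)^2\to0$.
  Hence $v=\lambda^2$.
  Similarly $m>-\infty$, as the conditional variance of $\sum_jX_j$ is at most $v_k$.
  Next, $\E e^{X_1}\le1$ implies $\tilde\E e^{X_1}\le e^{t_k/k}$, and so
  \[
    m_k+v_k/2+O(\epsilon v_k)
    =
    k(\tilde\E e^{X_1}-1)
    \le
    k(e^{t_k/k}-1)\to t.
  \]
  Therefore, $m\le t-\lambda^2/2$.

  The conditional variance of $\sum_jX_j$ is $v_k-m_k^2/k\to\lambda^2$,
  and the terms are bounded by $\epsilon$.
  By Lindeberg's theorem, the conditional law of the sum tends to $N(m,\lambda^2)$.
  Using the concavity of $\log\Phi$, we conclude that
  \[
    p
    \le
    e^{-t}\Phi(z_\alpha+t/\lambda)
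    \le
    \alpha\exp\left(-t+\frac{t\,\Phi'(z_\alpha)}{\alpha\lambda}\right)
    \le\alpha.
    \qedhere
  \]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
  For any null hypothesis $\PPP$, any assay model with $Q_0\in\PPP$, and any $\eta\in[0,1]$,
  the following are equivalent, where $\beta:=\eta h^2/2$.
  \begin{enumerate}
  \item[(i)]
    The Pitman efficiency is $\eta$.
  \item[(ii)]
    Along every local sequence, $W_{n,\theta}\Rightarrow N(\beta,2\beta)$ under $Q_\theta^n$.
  \item[(iii)]
    The e-efficiency is $\eta$, and for some $h>0$
    all limit laws of $W_{n,\theta}$ along local sequences with parameter $h$
    have variance $2\beta$.
  \end{enumerate}
  If they hold, then for each $\alpha\in(0,1)$ there are tests $\varphi_n$,
  not depending on $\theta$ and of size at most $\alpha$ for every $n$,
  whose power tends to $\Phi(z_\alpha+\sqrt\eta\,h)$ along every local sequence.
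\end{theorem}

\begin{proof}
  Lemma~\ref{lem:UI} shows that (ii) implies (iii).
  For the other implications we first assume $\eta>0$.

  Suppose (i) holds.
  Fix a local sequence and set $d:=\sqrt\eta\,h$.
  Pass to a subsequence along which $W_{n,\theta}\Rightarrow W$ under $Q_\theta^n$.
  By Lemma~\ref{lem:p-to-e}, (ii) will follow if we show that $\E W\le d^2/2$.
  Suppose instead that $\E W>b>d^2/2$.
  For all large $k$, the sum of $k$ independent copies of $W$
  exceeds $kb$ with probability greater than $1/2$.
  Fix such a $k$, take $k$ blocks of $n$ observations,
  and reject when the product of their optimal e-variables exceeds $e^{kb}$.
  This test has size at most $\alpha_k:=e^{-kb}$,
  and the lower limit of its power exceeds $1/2$.
  The sequence $(kn,\theta)$ is local with parameter $\sqrt k\,h$,
  so \eqref{eq:p-eff} gives $z_{\alpha_k}+\sqrt k\,d>0$.
  In other words,
  \[
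    e^{-kb}>\Phi(-\sqrt k\,d)=e^{-k(d^2/2+o(1))},
  \]
  which is false for large $k$.
  This proves (ii).

  Now suppose (iii) holds for $h=h_0$, and fix $\alpha$.
  We first construct the tests $\varphi_n$.
  Choose an integer $l$ so large that $h_1:=\sqrt l\,h_0$ and $\lambda:=\sqrt\eta\,h_1$
  satisfy $\lambda\ge\Phi'(z_\alpha)/\alpha$, and set $\vartheta_n:=h_1/\sqrt n$.
  By Theorem~\ref{thm:convolution}, the convergence in (ii) holds for the parameter $h_0$.
  Lemma~\ref{lem:blocks} with $l$ blocks then gives
  $W_{n,\vartheta_n}\Rightarrow N(\lambda^2/2,\lambda^2)$ under $Q_{\vartheta_n}^n$.

  Apply Lemma~\ref{lem:blocks} to $(n,\vartheta_n)$ again, now with $k$ blocks.
  Every limit law of $W^{(j)}$ is a $k$th convolution root of $N(\lambda^2/2,\lambda^2)$,
  and so $W^{(j)}\Rightarrow N(\lambda^2/(2k),\lambda^2/k)$.
  For $k$ independent variables with this Gaussian law,
  the largest absolute value is $O_P(\sqrt{(\log k)/k})$
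  and the sum of squares is $\lambda^2+O_P(k^{-1/2})$.
  So they fall in the interior of $A_k$ with probability tending to $1$ as $k\to\infty$.
  We can therefore let $k=k_n\to\infty$ so slowly that, under $Q_{\vartheta_n}^n$,
  \begin{equation}\label{eq:slow}
    \P\bigl((W^{(1)},\dots,W^{(k)})\in A_k\bigr)\to1,
    \qquad
    \sum_jW^{(j)}=W_{n,\vartheta_n}+o_P(1).
  \end{equation}
  Let $\varphi_n$ be the indicator of the event in \eqref{eq:region} with $X_j:=W^{(j)}$
  (and $\varphi_n:=0$ for the finitely many $n$ for which this is undefined).
  Under every $P\in\PPP$ the $W^{(j)}$ are IID logarithms of e-variables.
  By Lemma~\ref{lem:e-to-p}, the upper limit of the size of $\varphi_n$ is at most $\alpha$.
  Multiplying $\varphi_n$ by constants in $(0,1]$ that tend to $1$,
  we make the size at most $\alpha$ for every $n$.

  Consider any local sequence $(n,\theta)$ with parameter $h$.
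  By contiguity, \eqref{eq:slow} also holds under $Q_\theta^n$.
  By Theorem~\ref{thm:convolution}(i),
  replacing $Q_{\vartheta_n}^n$ by $Q_\theta^n$
  shifts the limit of $W_{n,\vartheta_n}$ by $\eta h_1(h-h_1)$,
  which gives $N(\lambda\sqrt\eta\,h-\lambda^2/2,\lambda^2)$.
  So the power of $\varphi_n$ tends to $\Phi(z_\alpha+\sqrt\eta\,h)$.

  As $\alpha$ was arbitrary, Lemma~\ref{lem:p-to-e} applies with $d=\sqrt\eta\,h$.
  We are in its equality case by \eqref{eq:e-eff}, so (ii) holds.
  Then \eqref{eq:NP} and \eqref{eq:Gauss} give
  $\limsup\Pi_n(\alpha,\theta)\le\Phi(z_\alpha+d)$.
  This proves (i).

  Finally, let $\eta=0$.
  Under (i), the argument with $k$ blocks still gives $\E W\le0$ for every limit $W$;
  under (iii), $\E W=0$.
  In both cases Lemma~\ref{lem:compare} with $X_\nu=0$ gives $W=0$, which is (ii).
  And (ii) implies (i) by \eqref{eq:NP} with $c=0$; we can take $\varphi_n:=\alpha$.
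\end{proof}

For $\eta>0$, property (ii) is the matching of full distributions discussed in \cite[Sect.~9]{VW}:
the optimal e-variable for $n$ observations has the same limiting distribution
as the parametric likelihood ratio for $\lfloor\eta n\rfloor$ observations.
For the Gaussian assay model the second part of Lemma~\ref{lem:UI} applies,
and the variance condition in (iii) simply says that $\Var W_{n,\theta}\to2\beta$.

Without the variance condition, the e-efficiency still describes tests at small levels.
The next result is in the spirit of Wieand's comparison
of Pitman's and Bahadur's efficiencies \cite{Wieand}.

\begin{corollary}\label{cor:small}
  Suppose the e-efficiency is $\eta>0$, and fix $\gamma\in(0,1)$.
  As $L:=\log(1/\alpha)\to\infty$,
  the lower and upper limits as $\theta\downarrow0$ of the ratio in \eqref{eq:ratio}
  are both $\eta(1+O(L^{-1/2}))$.
  The implied constant depends only on $\gamma$.
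\end{corollary}

\begin{proof}
  Choose $C>0$ with $2/C^2<\min(1-\gamma,\gamma/2)$, and let $L$ be large.
  By Theorem~\ref{thm:convolution}, we can apply Chebyshev's inequality
  with variance $2\beta$ to all limit laws.
  Along a local sequence with $\beta=L+C\sqrt L$,
  the test rejecting when $W_{n,\theta}>L$ has size at most $\alpha$,
  and the lower limit of its power is at least $1-2\beta/(C^2L)>\gamma$.
  Along one with $\beta=L-C\sqrt L$,
  \eqref{eq:NP} with $c:=L+\log(\gamma/2)$ gives
  $\limsup\Pi_n(\alpha,\theta)\le\gamma/2+2\beta/(c-\beta)^2<\gamma$.
  So all limit points of $\eta\theta^2n_{\mathrm p}/2$ are within $C\sqrt L$ of $L$.
  It remains to note that $(z_\gamma-z_\alpha)^2/2=L+O(\sqrt L)$.
\end{proof}

\section{Attaining the semiparametric bound}
\label{sec:bound}

Let $T\subseteq H$ be the set of scores of all paths that start at $Q_0$ and lie in $\PPP$,
and set
\[
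  \eta^*:=\inf_{x\in T}\|s-x\|^2\le1.
\]
When $T$ is a linear space,
$\eta^*$ is the efficient information of semiparametric theory \cite[Sect.~25.4]{vdV}.

\begin{corollary}\label{cor:bound}
  Along every local sequence, $\limsup G_n(\theta)\le\eta^*h^2/2$.
  The Pitman efficiency is $\eta^*$ if and only if the e-efficiency is $\eta^*$.
  If $\PPP$ is convex and dominated by a $\sigma$-finite measure,
  this happens if and only if
  \[
    K(\theta):=\inf_{P\in\PPP}\KL(Q_\theta\from P)=\eta^*\theta^2/2+o(\theta^2).
  \]
\end{corollary}

\begin{proof}
  Let $W$ have a limit law of $W_{n,\theta}$,
  and let $(P_\theta)$ be a path in $\PPP$ with score $x$.
  Let $Y_n$ be the log likelihood ratio of $Q_\theta^n$ to $P_\theta^n$.
  Expansion \eqref{eq:LAN} for the two paths gives
  $Y_n\Rightarrow N(b,2b)$ under $Q_\theta^n$, where $b:=h^2\|s-x\|^2/2$.
  Also, $\E_\theta\exp(W_{n,\theta}-Y_n)\le\int\exp(W_{n,\theta})\d P_\theta^n\le1$.
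  By Lemma~\ref{lem:compare}, $W$ can be coupled with $Y\sim N(b,2b)$ so that
  \[
    \E\psi(W-Y)\le b-\E W.
  \]
  This proves the first statement.
  If the e-efficiency is $\eta^*$, we can choose $x$ so that $b$ approaches $\beta=\E W$.
  Then $W-Y\to0$ in probability, and so $W\sim N(\beta,2\beta)$.
  The second statement now follows from Theorem~\ref{thm:main}.

  For dominated convex $\PPP$ and $K(\theta)<\infty$,
  Li's theorem \cite{Li} (see \cite[Theorem~1]{LGH})
  provides an e-variable for one observation with e-power $K(\theta)$.
  Taking products, we obtain $G_n(\theta)=nK(\theta)$, which gives the last statement.
\end{proof}

In particular, for every null hypothesis,
the e-efficiency is $1$ if and only if the Pitman efficiency is $1$.

\subsection*{The three classical constants}

Let $Q_\theta=N(\theta,1)$, so that $s(z)=z$.
The constants found in \cite{VW} are the efficiencies, in both senses,
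of three null hypotheses.

The hypothesis of symmetry around $0$ has e-efficiency $1$ by \cite[Sect.~6]{VW}.

For the hypothesis $P(Z>0)\le1/2$,
the one-sided sign e-test is valid and has efficiency $2/\pi$ \cite[Sect.~7]{VW}.
The paths with densities $1+\theta x$ with respect to $Q_0$ show that $T$ contains
all bounded $x\in H$ with $\langle x,\sign\rangle<0$.
So $\eta^*\le\langle s,\sign\rangle^2=2/\pi$, and Corollary~\ref{cor:bound} applies.

For the hypothesis $P^2(Z_1+Z_2>0)\le1/2$,
the same paths show that $T$ contains all bounded $x\in H$ with $\langle x,\Phi-1/2\rangle<0$.
So $\eta^*\le12\langle s,\Phi-1/2\rangle^2=3/\pi$.
Conversely, set
\[
  U_m:=\binom m2^{-1}\sum_{i<j\le m}1_{\{Z_i+Z_j>0\}}-\frac12.
\]
Its variance under $Q_0^m$ is $\sigma_m^2\sim1/(3m)$, and $\E_\theta U_m\sim\theta/\sqrt\pi$.
For fixed $m$ and small $\theta$,
$1+\theta U_m/(\sqrt\pi\sigma_m^2)$ is an e-variable
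with e-power ${}\sim\theta^2/(2\pi\sigma_m^2)$.
Multiplying over blocks and letting $m\to\infty$
gives $\liminf G_n(\theta)\ge3h^2/(2\pi)$.
Hence both efficiencies are $3/\pi$.

\section{Which limit laws occur}
\label{sec:laws}

Suppose the e-efficiency is $\eta$.
We say that $\mu$ is the \emph{noise law} if $V_{n,\theta}\Rightarrow\mu$ under $Q_\theta^n$
along all local sequences with parameter $1$.
By Theorem~\ref{thm:convolution}, a noise law is infinitely divisible with mean $0$.
For such $\mu$, let $q_h$ be the quantile function of the convolution power $\mu^{*h^2}$,
with $q_0=0$.

\begin{theorem}\label{thm:laws}
  Let $\eta\in[0,1]$, and let $\mu$ be infinitely divisible with mean $0$.
  There exist a null hypothesis and an assay model with e-efficiency $\eta$ and noise law $\mu$
  if and only if, for all $h,h'\ge0$,
  \begin{equation}\label{eq:condition}
    \int_0^1\exp\bigl(q_h(u)-q_{h'}(u)\bigr)\d u
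    \le
    \exp\bigl(\eta(1-\eta)(h-h')^2/2\bigr).
  \end{equation}
  The null hypothesis can then be chosen convex.
\end{theorem}

\begin{proof}
  Suppose $\mu$ is the noise law.
  By Lemma~\ref{lem:blocks} and \eqref{eq:LAN},
  $V_{n,\theta}$ is additive over blocks up to $o_P(1)$.
  Convolution roots of $\mu$ are unique, since its characteristic function has no zeros.
  Hence $V_{n,\theta}\Rightarrow\mu^{*h^2}$, first for $h^2=1/k$ and then for all rational $h^2$.

  Take $h,h'\ge0$ with rational squares,
  and set $\theta:=h/\sqrt n$, $\theta':=h'/\sqrt n$, and $V_{n,0}:=0$.
  Let $(\Delta,V,V')$ be a subsequential limit of
  $(\Delta_n(s),V_{n,\theta},V_{n,\theta'})$ under $Q_0^n$.
  By Lemma~\ref{lem:split}, $(V,V')$ is a linear function of $\Delta$
  plus a vector independent of $\Delta$.
  By Theorem~\ref{thm:convolution}(i), the linear function is zero.
  Passing to $Q_{\theta'}^n$ changes only the law of $\Delta$,
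  and makes the limit of $\Lambda_{n,\theta}-\Lambda_{n,\theta'}$
  equal to $N(-(h-h')^2/2,(h-h')^2)$.
  So \eqref{eq:two} and Fatou's lemma give
  \[
    \E e^{V-V'}\le\exp\bigl(\eta(1-\eta)(h-h')^2/2\bigr).
  \]
  By the rearrangement inequality, the integral in \eqref{eq:condition}
  is the minimum of $\E e^{V}e^{-V'}$ over all couplings of $\mu^{*h^2}$ and $\mu^{*h'^2}$.
  This proves \eqref{eq:condition} for rational squares.
  It extends to all $h,h'$ by Fatou's lemma, since $\mu^{*h^2}$ is weakly continuous in $h$.

  Conversely, suppose \eqref{eq:condition} holds.
  Let $\ZZ$ be $\R\times(0,1)$ with one extra point $\dagger$,
  and let $Q_\theta$ be the product of $N(\theta,1)$ and the uniform distribution.
  For $\theta\ge0$ set
  \[
    f_\theta(z,u):=\exp\bigl(\eta(\theta z-\theta^2/2)+q_\theta(u)\bigr),
    \qquad
    f_\theta(\dagger):=0,
  \]
  and let $\PPP$ consist of all $P$ such that $\int f_\theta\d P\le1$ for all $\theta$.
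  Condition \eqref{eq:condition} says precisely that
  $\int(f_\theta/f_{\theta'})\d Q_{\theta'}\le1$ for all $\theta,\theta'\ge0$.
  Therefore, $Q_0\in\PPP$,
  and the measure with density $1/f_\theta$ with respect to $Q_\theta$ has mass at most $1$.
  Putting the missing mass on $\dagger$ gives an element $P_\theta$ of $\PPP$.

  The product $F:=\prod_{i\le n}f_\theta(Z_i)$ is an e-variable,
  and $\E_\theta(E/F)\le\int E\d P_\theta^n\le1$ for every e-variable $E$.
  So $F$ is optimal.
  It follows that $G_n(\theta)=\eta n\theta^2/2$ and $V_{n,\theta}\sim\mu^{*n\theta^2}$, exactly.
\end{proof}

\subsection*{Hypotheses without a Pitman efficiency}

Let $0<\eta<1$.
For $\mu=N(0,\sigma^2)$, condition \eqref{eq:condition} reduces to $\sigma^2\le\eta(1-\eta)$.
So every variance in the interval $[2\beta\eta,2\beta]$ of Theorem~\ref{thm:convolution} occurs.
By Theorem~\ref{thm:main}, the Pitman efficiency exists only at the right end.

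The noise need not be Gaussian.
Let $\xi\ne0$ be a smooth function with compact support in $(0,\infty)$,
$\int\xi=0$, and $|\xi|\le1/2$.
Set $\xi_h(y):=\xi(y/h^2)$ and $\xi_0:=0$.
Let $V_h$ be the sum of $\xi_h$ over the points of a unit-rate Poisson process.
Then $V_h\sim\mu^{*h^2}$ for a compound Poisson law $\mu$ with mean $0$.
Since $\psi(x)\le x^2$ for $|x|\le1$,
\[
  \log\E e^{V_h-V_{h'}}
  =
  \int\psi(\xi_h-\xi_{h'})
  \le
  \int(\xi_h-\xi_{h'})^2
  \le
  4(h-h')^2\int y^2\xi'(y)^2\d y.
\]
The last step holds because
$\int(\partial_h\xi_h)^2=4\int y^2\xi'(y)^2\d y$ for every $h>0$.
So \eqref{eq:condition} holds once $\xi$ is multiplied by a small positive constant.

The left end of the interval occurs for a familiar hypothesis.
Let $Q_\theta=N(\theta,1)$ and $B>1$,
and let $\PPP$ consist of all $P$ with $\int z\d P\le0$ and $\int z^2\d P\le B$.
Set $\eta:=2/(1+B)$.
The function $f(z):=(1+\eta\theta z/2)^2/(1+\eta^2\theta^2B/4)$ is an e-variable,
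of a form standard for moment constraints (see, e.g., \cite{AJK}).
Taylor's formula gives $\sum_i\log f(Z_i)=\eta\Lambda_{n,\theta}+o_P(1)$.
On the other hand, for $x:=(1-\eta)\theta$ and $\epsilon:=x^2/(B-1)$, the distribution
\[
  P_\theta:=(1-\epsilon)N(x,1)+\epsilon\,\delta_{-(1-\epsilon)x/\epsilon}
\]
has mean $0$ and second moment $(1-\epsilon)B$,
and $\KL(Q_\theta\from P_\theta)=\eta^2\theta^2/2-\log(1-\epsilon)\sim\eta\theta^2/2$.
By Lemmas~\ref{lem:compare} and~\ref{lem:UI},
the e-efficiency is $\eta$ and the noise law is $\delta_0$.

\section{Varying the assay model}
\label{sec:varying}

In semiparametric theory the efficiency is a squared distance to a set of scores.
The next theorem gives the corresponding formula for e-efficiency.
It is a convex program even when $\PPP$ is not convex.

\begin{theorem}\label{thm:Moreau}
  Fix $Q_0\in\PPP$, and suppose the e-efficiency exists for every assay model starting at $Q_0$.
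  Then it depends only on the score $s$ and is given by
  \begin{equation}\label{eq:Moreau}
    \eta(s)=\min_{x\in H}\bigl(\|s-x\|^2+2\kappa(x)\bigr),
  \end{equation}
  where $\kappa:H\to[0,\infty]$ is convex, lower semicontinuous,
  positively homogeneous of degree $2$, and zero on $T$.
  If $\kappa$ vanishes at the minimizer, the Pitman efficiency exists and equals $\eta(s)$.
\end{theorem}

\begin{proof}
  Fix a local sequence with parameter $1$.
  Every element of $H$ is the score of a regular path;
  for the score $x$, take densities proportional to $1+\tanh(\theta x)$.
  For a regular path with score $x$,
  $G_n(\theta)$ has a limit in $[0,\|x\|^2/2]$,
  by rescaling if $x\ne0$ and by regularity if $x=0$.

  Consider a regular path $(Q_\theta)$ with score $s$ of any norm and limit $g_0$,
  and a finite-dimensional subspace $S\ni s$ of $H$.
  Apply Lemma~\ref{lem:split} to an orthonormal basis of $S$.
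  Along a subsequence, $W_{n,\theta}$ tends under $Q_0^n$ to $\Delta(u)+U$,
  where $u\in S$ and $U$ is independent of the limits $\Delta(x)$ of $\Delta_n(x)$, $x\in S$.
  (If $s=0$, then $\E_\theta\psi(-W_{n,\theta})\le G_n(\theta)\to0$,
  and we take $u=0$ and $U=0$.)

  Let $(Q'_\theta)$ be another regular path, with score $s'\in S$ and limit $g'$,
  and let $W'_{n,\theta}$ be the logarithm of its optimal e-variable.
  Let $Y_n$ be the log likelihood ratio of $(Q'_\theta)^n$ to $Q_\theta^n$.
  Under $(Q'_\theta)^n$, by Le Cam's third lemma,
  the limit of $W_{n,\theta}$ has mean $g_0+\langle u,s'-s\rangle$,
  and the limit of $Y_n$ has mean $\|s'-s\|^2/2$.
  By \eqref{eq:numeraire} for the two paths,
  Lemma~\ref{lem:compare} applies under $(Q'_\theta)^n$ to the pairs
  $(W_{n,\theta},W'_{n,\theta})$ and $(W'_{n,\theta},W_{n,\theta}+Y_n)$,
  the last sum being $\infty$ where $Y_n=\infty$.
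  It gives
  \begin{equation}\label{eq:sandwich}
    0\le g'-g_0-\langle u,s'-s\rangle\le\|s'-s\|^2/2.
  \end{equation}

  The case $s'=s$ shows that the limit is a function $g$ of the score.
  Averaging \eqref{eq:sandwich} over two values of $s'$ that have $s$ as a convex combination
  shows that $g$ and $\|\cdot\|^2/2-g$ are both convex.
  Being locally bounded, $g$ is continuous.
  By a theorem of Moreau \cite{Moreau} (see \cite[Theorem~18.15]{BC}),
  any such function satisfies
  \[
    g(s)=\min_x\bigl(\|s-x\|^2/2+\kappa(x)\bigr),
    \qquad
    \kappa:=(g^*-\|\cdot\|^2/2)^*,
  \]
  where ${}^*$ is the convex conjugate,
  and its gradient at $s$ is $s-x$ for the minimizer $x$.
  This is \eqref{eq:Moreau}.
  We have $\kappa\ge g\ge0$, and $\kappa$ inherits homogeneity from $g$.
  By Corollary~\ref{cor:bound}, $g=0$ on $T$;
  since the minimum is attained, $\kappa=0$ on $T$ as well.

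  Finally, let $\|s\|=1$ and $\kappa(x)=0$ at the minimizer, and choose $S$ containing $x$.
  By \eqref{eq:sandwich}, $u$ is a subgradient of $g|_S$ at $s$, so $u=s-x$.
  Every limit law of $W_{n,\theta}$ therefore has variance at least
  $\|s-x\|^2=\eta(s)=2\beta$.
  Theorems~\ref{thm:convolution} and~\ref{thm:main} complete the proof.
\end{proof}

\section{Directions of further research}
\label{sec:conclusion}

\subsection*{Existence of the limits}

Theorem~\ref{thm:main} holds for every null hypothesis,
but it does not assert that either efficiency exists.
For dominated convex hypotheses, the e-efficiency exists
exactly when $K(\theta)/\theta^2$ converges.
We have no comparable criterion in the nonconvex case.
Similarly, Theorem~\ref{thm:laws} does not classify limits that arise only along subsequences.

\subsection*{Power at a fixed level}

When the variance bound is not attained,
Corollary~\ref{cor:small} describes the best tests only for small significance levels.
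It would be interesting to know what must be added to $\eta$ and the noise law
in order to determine the limit of $\Pi_n(\alpha,\theta)$ for a general null hypothesis.

\subsection*{Unknown assay models}

The tests in Theorem~\ref{thm:main} do not depend on $\theta$,
but they depend on the assay model,
and they are only as explicit as the optimal e-variables.
When can one valid test be efficient at every $Q_0\in\PPP$ simultaneously?
We have also not treated efficiency against mixtures of alternatives,
another proposal of \cite[Sect.~9]{VW}.

\end{document}
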